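# Sharp Regret Analysis of Subsampling Duels without Forced Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling algorithms for stochastic bandits compare two arms on equally many rewards and need no reward model. The original algorithm of this kind, BESA, runs a knockout tournament of such duels, and its regret has been unknown beyond two arms. We resolve this question for one-parameter exponential families. With $K$ arms and $h=\lfloor\log_2K\rfloor$, the regret is $O(T^{1-1/h}\log^4T)$, and this exponent is attained on every Gaussian instance. The regret is logarithmic for $K\le3$. For $K\ge4$, polynomially many suboptimal pulls occur infinitely often, almost surely, whenever the best and worst arms are unique.

We also study the variant in which every arm duels the most-sampled one. Without forced exploration, it attains the Lai–Robbins bound for every $K$ on all continuous or lattice families, except the continuous families bounded below. On these it is strictly suboptimal, and we compute the exact constant for two arms. Forced exploration that diverges arbitrarily slowly removes the exception.

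## 1 Introduction

In a stochastic bandit, a learner repeatedly pulls one of $K$ arms and tries to collect nearly as much reward as the best arm would give. The expected shortfall after $T$ pulls is the regret $R_T$.

The standard benchmark is the bound of Lai and Robbins [11]. A strategy with subpolynomial regret on all instances must have regret at least $(C^\star-o(1))\log T$, for an explicit instance-dependent constant $C^\star$. Most strategies that attain this bound are built for one known reward family.

Subsampling removes the need to know the family. In a *duel*, the less-sampled arm is compared with a random subsample of equal size from the other arm's history. BESA (Best Empirical Sampled Average) pulls the winner of a knockout tournament of duels [3]. The subsampling duelling algorithms (SDA) instead let every arm challenge the most-sampled arm [4].

Baransi, Maillard and Mannor [3] bounded the regret of BESA for two arms, without the optimal constant, and supported the tournament by experiments. Baudry, Kaufmann and Maillard [4] proved optimality of SDA for several families, using contiguous blocks as subsamples and a forced-exploration step. Their analysis does not cover BESA's sampling without replacement. *Are subsampling duels alone enough to give logarithmic, or optimal, regret with any number of arms?*

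We adapt the analysis of a top-two identification rule by Nguyen and Dam [12]. They obtain the leading constant once the leader has stabilized, and they reduce expected bounds to integrability of the stabilization time. They control that time with a count cap. Their logarithmic count penalty gives an arm with evidence $W$ against it priority over arms with many more than $e^W$ pulls. Each round therefore has a chance of pulling an arm below the cap, and there can be only boundedly many such pulls.

Duels have an implicit cap of the same kind. An arm that would beat fresh rewards with probability $V$ can beat any opponent whose history has length of order $1/V$ or more. We use this cap to identify the tail of the resulting delay. With one duel per round, the tail lies at the boundary of integrability. With a tournament of depth $h\ge2$, it is polynomially heavier. For Gaussian rewards, we obtain

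$$
R_T^{\rm BESA}=T^{\,1-1/\lfloor\log_2K\rfloor+o(1)},
\qquad
R_T^{\rm SDA}\le C^\star\log T+O\big(\sqrt{\log T}\big).
$$

**Contributions.**

1. **Optimality without forced exploration.** SDA, with either subsampling scheme, is asymptotically optimal when rewards are unbounded below or their lowest value is an atom (Theorem 6.2). This includes two-armed BESA.
2. **The exact cost of omitting exploration.** On continuous families bounded below, SDA has logarithmic but strictly suboptimal regret. We determine the constant for two arms (Theorem 6.3).
3. **The regret of the tournament.** We prove upper and lower bounds with the same exponent for BESA (Theorems 7.2 and 7.3). We also show that its failure for $K\ge4$ is not confined to rare runs (Theorem 7.4).

Section 3 introduces the algorithms and Section 4 the tools. Sections 5 and 6 analyze SDA, and Section 7 analyzes BESA. All proofs are in the appendices.

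## 2 Related Work

We discuss subsampling algorithms and the sources of our proof techniques.

**Subsampling in bandits.** The analyses in [3, 4] rely on a balance condition, which limits how long an unlucky best arm keeps losing. The optimality result of [4] covers random blocks with Bernoulli, Poisson and Gaussian rewards. That paper also identified exponential rewards as a difficult case. We claim no novelty for first-order optimality of random blocks on Bernoulli or Poisson arms.

Chan [6] and Baudry, Russac and Cappé [5] proved optimality over exponential families for deterministic subsamples with forced exploration. To our knowledge, no earlier work proves optimality for sampling without replacement, removes forced exploration for Gaussian rewards, or determines the regret of the tournament.

**Count penalties and stabilization.** Logarithmic count penalties appear in the IMED algorithm [8] and in top-two sampling [9]. The split at stabilization and the count-cap argument come from [12], which treats neither regret nor subsampling. Proposition 7.1 is our closest analogue of that argument.

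**Waiting times of the best arm.** Bounding regret through the inverse probability of reviving the best arm is standard for Thompson sampling [1]. Unlucky initial rewards are also the known cause of failure of the naive bootstrap [10]. Duels add a dependence problem, because they repeatedly reuse one history. We handle it with maximal inequalities and Poisson approximation.

## 3 Problem Setting and Algorithms

We specify the reward model, the duels, and the two ways of combining them.

### 3.1 Problem Formulation

Arm $k\in\{1,\dots,K\}$, where $K\ge2$, has reward law $\nu_k(dx)=e^{\theta_kx-b(\theta_k)}\nu(dx)$. The base measure $\nu$ is nondegenerate, and the parameters range over an open interval on which $b$ is finite. We label the arms so that their means satisfy $\mu_1>\mu_2\ge\dots\ge\mu_K$.

Let $d(x,y)$ be the Kullback–Leibler divergence between the members with means $x$ and $y$. Put $d_k=d(\mu_k,\mu_1)$ and $\Delta_k=\mu_1-\mu_k$. With $N_k(T)$ the number of pulls of arm $k$ among the first $T$ pulls,

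$$
R_T=\sum_{k\ge2}\Delta_k\,\mathbb E N_k(T),\qquad C^\star=\sum_{k\ge2}\Delta_k/d_k .
$$

Let $a=\inf\operatorname{supp}\nu$. We distinguish three types of family.

- **Type U:** $a=-\infty$, as for Gaussian rewards with a common variance.
- **Type A:** $a$ is an atom, as for Bernoulli and Poisson rewards.
- **Type C:** $a>-\infty$ and $\nu$ has no atoms, as for exponential and gamma rewards.

Every continuous or lattice family has one of these types. In type C, define for $k\ge2$

$$
\rho_k=e^{(\theta_1-\theta_k)a-b(\theta_1)+b(\theta_k)}\in(0,1).
$$

This is the infimum of $d\nu_1/d\nu_k$ on the support.

The *reward table* $\mathcal X=(X_{k,i})$ lists the successive rewards of each arm. We write $S_{k,n}=\sum_{i\le n}X_{k,i}$ and $F_{k,n}(s)=\mathbb P(S_{k,n}\le s)$. Constants $c,C>0$ may change from line to line. They depend on the instance, including $K$, and on the guard defined below.

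### 3.2 Duels

For $n\le m$, a sampler draws a set $A\subseteq\{1,\dots,m\}$ of size $n$. The *without-replacement* sampler (WR) draws a uniform subset. The *random-block* sampler (RB) draws a uniform block of consecutive indices.

A challenger $k$ with $n$ rewards beats an opponent $j$ with $m\ge n$ rewards if $S_{k,n}\ge\sum_{i\in A}X_{j,i}$. Each duel uses a fresh set $A$. Given $\mathcal X$ and the past, the challenger wins with probability $p_{j,m,n}(S_{k,n})$, where

$$
p_{j,m,n}(s)=\mathbb P\Big(\sum_{i\in A}X_{j,i}\le s\,\Big|\,\mathcal X\Big).
$$

### 3.3 The SDA and BESA Algorithms

Both algorithms pull every arm once in round 1.

**SDA [4].** In round $r\ge2$:

1. Choose a most-sampled arm as leader, with any tie-breaking rule.
2. Let every other arm challenge the leader.
3. Pull all challengers that win. If none wins, pull the leader.

An optional *guard* declares a challenger a winner, without a duel, if its count is below $f(r)$. Here $f\ge0$ is nondecreasing and $f(r)=o(\log r)$. The *unguarded* algorithm has $f=0$. Unless specified otherwise, results on SDA hold for both samplers.

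The leader in round $r$ has at least $r/K$ rewards, and the first $T$ pulls occur within the first $T$ rounds.

**BESA [3].** In each round, shuffle the arms uniformly and split them into two halves whose sizes differ by at most one. Find the winner of each half recursively, let the two winners duel, and pull the winner of this final. Duels use WR, with the less-sampled arm as challenger. At equal counts, either arm may be the challenger.

The shallowest leaf of the bracket has depth $h=\lfloor\log_2K\rfloor$. For $K=2$, BESA is unguarded SDA with WR.

## 4 Uniform Duel Control and Losing Streaks

We first control duel probabilities simultaneously over all lengths of the opponent's history. Let $\psi(u)=\int_0^1\min\{1,u/v\}\,dv$. Then $\psi(u)\le2\sqrt u$, and $\psi(u)=u\log(e/u)$ for $u\le1$.

**Lemma 4.1 (Uniform control of duel probabilities).** *Fix an arm $j$, a size $n$ and a Borel set $B$. Let $P=\mathbb P(S_{j,n}\in B)$. Let $p_m$ be the probability, given $\mathcal X$, that a size-$n$ subsample of the first $m$ rewards of $j$ has its sum in $B$. For both samplers:*

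*(a) For $y,t>0$, we have $\mathbb P(\sup_{m\ge n}p_m>y)\le P/y$ and $\mathbb E\min\{1,t\sup_{m\ge n}p_m\}\le\psi(tP)$.*

*(b) For integers $M\ge n$, we have $\mathbb P\big(\inf_{m\ge M}p_m<P/(2n)\big)\le\exp(-\lfloor M/n\rfloor P/8)$.*

Part (b) supplies the count cap (Appendix B.1).

A *streak at count $n$* is a sequence of duels in which arm 1 challenges suboptimal arms while holding $n$ rewards, subject to three conditions:

- Membership of a duel in the sequence is decided before its subsample is drawn.
- The sequence ends no later than its first win.
- For every $M$, at most $KM$ of its duels have an opponent with count below $M$.

Let $G_n$ be the number of losses in the streak, and put $V_n=F_{2,n}(S_{1,n})$.

**Proposition 4.2 (Length of a losing streak).** *For all $n\ge1$ and $y>0$,*

$$
\mathbb P(G_n>y\mid X_{1,1},X_{1,2},\dots)\le Ce^{-cyV_n/n},\tag{4.1}
$$

$$
\mathbb P(G_n>y)\le Ce^{-cn}/y.\tag{4.2}
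$$

*In type U, $y\,\mathbb P(G_n>y)\to0$ as $y\to\infty$ for each $n$. In type A and for Gaussian rewards, $\sum_n\mathbb EG_n<\infty$.*

The proof is in Appendix B.2. Since $G_n$ is an integer, (4.2) gives, for $T\ge2$,

$$
\mathbb E\min\{G_n,T\}\le Ce^{-cn}\log T.\tag{4.3}
$$

## 5 Sharp Guarantees under the Correct Leader

We next count successful challenges to the best arm. Let $A_k(T)$ be the number of integers $n$ such that, in one of the first $T$ rounds, arm $k$ has count $n$ and beats arm 1, whose count is at least $n$. For SDA, let $\Lambda$ be the total number of rounds with a suboptimal leader.

**Theorem 5.1 (Exact leading coefficient).** *For both algorithms, all $k\ge2$ and all $T\ge2$,*

$$
\mathbb EA_k(T)\le\frac{\log T}{d_k}+C\sqrt{\log T}.
$$

*Consequently, SDA satisfies*

$$
\mathbb EN_k(T)\le\frac{\log T}{d_k}+C\sqrt{\log T}+f(T)+\int_0^T\mathbb P(\Lambda>y)\,dy.\tag{5.1}
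$$

Only the tail of $\Lambda$ can spoil the Lai–Robbins constant (Appendix C.1).

## 6 Reaching the Correct Leader

A count-deficit potential reduces $\Lambda$ to the losing streaks of arm 1.

**Proposition 6.1 (Time spent under a wrong leader).** *SDA satisfies $\mathbb P(\Lambda>y)\le C/y$. This improves to $o(1/y)$ in type U, and in every family if $f(r)\to\infty$. In type A and for Gaussian rewards, $\mathbb E\Lambda<\infty$.*

Appendix C.2 proves this and derives the next theorem.

**Theorem 6.2 (Optimality of SDA).** *For every $K$ and every family, SDA has $R_T=O(\log T)$. If the family has type U or A, or if $f(r)\to\infty$, then*

$$
\lim_{T\to\infty}\frac{\mathbb EN_k(T)}{\log T}=\frac1{d_k}\qquad\text{for all }k\ge2.
$$

*In type A and for Gaussian rewards, unguarded SDA has $R_T\le C^\star\log T+C\sqrt{\log T}$ for all $T\ge2$.*

Suboptimal means may coincide. The exclusion of type C is necessary.

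**Theorem 6.3 (Cost of omitting the guard).** *On every instance of type C, unguarded SDA satisfies*

$$
\liminf_{T\to\infty}\frac{R_T}{\log T}\ge C^\star+\frac{\Delta_2\rho_K}{K}.
$$

*For $K=2$, with $\rho=\rho_2$,*

$$
\lim_{T\to\infty}\frac{\mathbb EN_2(T)}{\log T}=\frac1{d_2}+
\begin{cases}
2\rho+\rho^2/(1-\rho)&\text{for WR, that is, for BESA},\\
2\rho/(1-\rho)&\text{for RB}.
\end{cases}
$$

The factors of two arise because repeated duels revisit the same subsamples (Appendix D). For exponential rewards with $\mu_1=2\mu_2$, we have $\rho=1/2$ and $1/d_2\approx5.18$. The two limits are then approximately $6.68$ and $7.18$.

## 7 Regret of the Knockout Tournament

In BESA, an arm must win at least $h$ duels to be pulled. It may be unable to beat an opponent with a short history, and that opponent need not be pulled either. The count cap overcomes this difficulty.

**Proposition 7.1 (Waiting time in the tournament).** *Fix an arm $i$, a count $n$ and $T\ge3$, and put $V=\min_{j\ne i}F_{j,n}(S_{i,n})$. Let $W_{i,n}$ be the number of rounds, among the first $T$, that begin with arm $i$ at count $n$. Outside a set of reward tables of probability at most $T^{-2}$,*

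$$
\mathbb E[W_{i,n}\mid\mathcal X]\le C(n/V)^h\log T .
$$

Appendices E.1 and E.2 prove the proposition and the resulting upper bound.

**Theorem 7.2 (Upper bound for BESA).** *On every instance, $R_T\le CT^{1-1/h}\log^4T$ for $T\ge3$. If $K\le3$, then $R_T=O(\log T)$.*

The exponent cannot be improved.

**Theorem 7.3 (Lower bound for BESA).** *As $T\to\infty$, BESA satisfies:*

*(a) $R_T\ge T^{1-1/h-o(1)}$ on every Gaussian instance;*

*(b) $R_T\ge cT^{1-1/h}$ on every instance of type C;*

*(c) $R_T\ge cT^{1-\alpha/h}$ on every instance of type A, where $\alpha=\log\nu_1(\{a\})/\log\nu_K(\{a\})$.*

For example, Bernoulli means $(0.6,0.5,0.5,0.5)$ give $R_T\ge cT^{1/3}$. These bounds come from rare runs in which the best arm starts badly (Appendix E.3). A second mechanism affects almost all runs.

**Theorem 7.4 (Almost-sure failure).** *Let $K\ge4$ and $\mu_K<\mu_{K-1}$, in any family. There is $\gamma>0$ such that, almost surely, BESA has $T-N_1(T)\ge T^\gamma$ for infinitely many $T$.*

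The worst arm needs only one lucky duel to eliminate the best arm, but it needs at least two to be pulled. It therefore disrupts the tournament much more often than its own estimate is corrected (Appendix E.4).

## 8 Conclusion

BESA has logarithmic regret on all exponential-family instances with a unique best arm exactly when $K\le3$. Its Gaussian regret exponent is $1-1/\lfloor\log_2K\rfloor$. Duelling a single leader restores logarithmic regret for all $K$. Among continuous and lattice families, that rule needs forced exploration for optimality exactly in type C.

We have not optimized the instance-dependent constants. We leave open the exact leading constant of three-armed BESA, and that of unguarded SDA in type C when $K\ge3$.

## Appendix A. Standard Results Used in the Proofs

**Exponential families.** Monotone likelihood ratios give $F_{1,n}\le F_{2,n}\le\dots\le F_{K,n}$. The density of the law of $S_{1,n}$ with respect to that of $S_{2,n}$ is the increasing function

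$$
L_n(s)=\exp\big((\theta_1-\theta_2)s-n(b(\theta_1)-b(\theta_2))\big).
$$

Chernoff's bound states that the tail of $S_{k,n}$ beyond $nz$ has probability at most $e^{-nd(z,\mu_k)}$. In particular, $\mathbb P(S_{1,n}\le S_{k,n})\le2e^{-cn}$ for $k\ge2$. We also use that $\mathbb P(F(S)\le u)\le u$ when $F$ is the distribution function of $S$.

**Maximal inequalities.** A U-statistic of an i.i.d. sequence is a reverse martingale in the sample size. Doob's inequality gives $\mathbb P(\sup_{m\ge M}Z_m>y)\le\mathbb EZ_M/y$ for a nonnegative reverse submartingale. The maximal ergodic inequality gives the same bound for running averages of a nonnegative stationary sequence.

**The Lai–Robbins bound [11, Theorem 2].** Suppose a strategy has regret $o(T^\epsilon)$ for every $\epsilon>0$ on every instance of the family with a unique best arm. Then, for every $\epsilon>0$ and $k\ge2$,

$$
\mathbb P\big(N_k(T)\ge(1-\epsilon)\log T/d_k\big)\to1.\tag{A.1}
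$$

**Poisson approximation [2, Theorem 1].** Consider finitely many indicators $I_i$, each independent of the collection of those outside a neighborhood $B_i\ni i$. With $\lambda=\sum_i\mathbb EI_i$,

$$
\Big|\mathbb P\Big(\sum_iI_i=0\Big)-e^{-\lambda}\Big|
\le\sum_i\sum_{j\in B_i}\mathbb EI_i\,\mathbb EI_j+\sum_i\sum_{j\in B_i\setminus\{i\}}\mathbb E[I_iI_j].\tag{A.2}
$$

**Lévy's Borel–Cantelli lemma.** Let adapted indicators $I_r$ have conditional means $u_r$ given the past. Almost surely, either $\sum_r I_r$ and $\sum_r u_r$ are both finite, or both diverge and their partial sums have ratio tending to one.

## Appendix B. Duel Probabilities and Streaks

### B.1 Proof of Lemma 4.1

We apply the maximal inequalities to $p_m$ and to its exponential transform.

For WR, $p_m$ is a U-statistic with mean $P$. For RB, it is a running average of stationary indicators with mean $P$. This proves the first bound in (a), and integration gives the second.

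For (b), let $Y_g$ be the fraction of the first $g$ disjoint consecutive blocks of length $n$ whose sums lie in $B$. Put $g=\lfloor M/n\rfloor$ and $\lambda=g\log2$.

For WR, $p_M$ is the average of $Y_g$ over permutations of the first $M$ rewards, as in [7]. Doob's and Jensen's inequalities give

$$
\mathbb P\Big(\inf_{m\ge M}p_m<P/2\Big)\le e^{\lambda P/2}\,\mathbb Ee^{-\lambda Y_g}
=2^{gP/2}(1-P/2)^g\le e^{-gP/8}.
$$

The same bound holds for $\inf_{g'\ge g}Y_{g'}$, because $(Y_{g'})$ is a reverse martingale. For RB, the inequality $\lfloor m/n\rfloor\ge(m-n+1)/n$ gives $p_m\ge Y_{\lfloor m/n\rfloor}/n$, which completes the proof. ∎

### B.2 Proof of Proposition 4.2

We apply the count cap conditionally on arm 1's rewards, then change measure.

**Conditional tail.** Enlarging $C$ handles $y<4Kn$. Otherwise let $M=\lfloor y/(2K)\rfloor$, so that $\lfloor M/n\rfloor\ge y/(4Kn)$. By Lemma 4.1(b), outside an event of conditional probability at most $Ke^{-yV_n/(32Kn)}$,

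$$
p_{k,m,n}(S_{1,n})\ge V_n/(2n)\qquad\text{for all }k\ge2,\ m\ge M.
$$

At most $y/2$ duels of the streak have an opponent with count below $M$. Thus $G_n>y$ requires losing the first $\lceil y/2\rceil$ other duels. For a table satisfying the display, this has probability at most $e^{-yV_n/(4n)}$. This proves (4.1).

**Low sums.** For every $s$, (4.1) and a change of measure give

$$
\mathbb P(G_n>y,\ S_{1,n}\le s)\le CL_n(s)\int_0^1e^{-cyu/n}\,du\le CnL_n(s)/y.\tag{B.1}
$$

Since $L_n(n\mu_2)=e^{-nd_2}$, we can fix $x\in(\mu_2,\mu_1)$ and $\kappa>0$ with $L_n(nx)=e^{-\kappa n}$ for all $n$.

**High sums.** On $\{S_{1,n}>nx\}$ we have $V_n\ge1-e^{-d(x,\mu_2)}>0$. Hence (4.1) gives $\mathbb E[G_n^2;\,S_{1,n}>nx]\le Cn^2$.

On the same event, losing the first duel requires an opponent's subsample sum to exceed $nx$. By Lemma 4.1(a), this has probability at most $\sum_{k\ge2}2e^{-nd(x,\mu_k)/2}$. The Cauchy–Schwarz inequality yields

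$$
\mathbb E[G_n;\,S_{1,n}>nx]\le Ce^{-cn}.\tag{B.2}
$$

Markov's inequality and (B.1) at $s=nx$ now prove (4.2).

**Type U.** For every $s$ we have $F_{2,n}(s)>0$. By (4.1), the event $\{S_{1,n}>s\}$ contributes a term exponentially small in $y$ to $\mathbb P(G_n>y)$. Thus $\limsup_y y\,\mathbb P(G_n>y)\le CnL_n(s)$. Let $s\to-\infty$.

**Finite means.** Integrating (4.1) gives

$$
\mathbb E[G_n;\,S_{1,n}\le nx]\le Cn\,\mathbb E\Big[\frac{L_n(S_{2,n})}{F_{2,n}(S_{2,n})};\ S_{2,n}\le nx\Big].
$$

In type A, $F_{2,n}(S_{2,n})\ge\nu_2(\{a\})^n$. The last expectation is therefore at most $e^{-\kappa n}\big(1+n\log(1/\nu_2(\{a\}))\big)$.

For Gaussian rewards, let $Z$ be the standardization of $S_{2,n}$, with density $\varphi$ and distribution function $\Phi$. On $\{S_{2,n}\le nx\}$ we have $L_n(S_{2,n})\le e^{-\kappa n}e^{c\min\{Z,0\}}$. The expectation is at most

$$
e^{-\kappa n}\int e^{c\min\{z,0\}}\frac{\varphi(z)}{\Phi(z)}\,dz.
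$$

The integral is finite because $\varphi(z)/\Phi(z)\le1+|z|$ for $z\le0$. In both cases, summing over $n$ and using (B.2) completes the proof. ∎

## Appendix C. Upper Bounds for SDA

### C.1 Proof of Theorem 5.1

We bound the probability of a successful challenge at each count $n>n_0:=\log T/d_k$. Define

$$
z_n=\mu_k+\frac{d_k}{2(\theta_1-\theta_k)}\cdot\frac{n-n_0}{n}.
$$

The function $d(\cdot,\mu_1)$ is convex, with derivative $\theta_k-\theta_1$ at $\mu_k$. It follows that $d_k\le(\theta_1-\theta_k)\Delta_k$, so $z_n<\mu_1$. Convexity also gives

$$
nd(z_n,\mu_1)\ge\log T+(n-n_0)d_k/2.
$$

Moreover, $d(z,\mu_k)\ge c(z-\mu_k)^2$ on $[\mu_k,\mu_1]$, because the variance is bounded there.

Each round contains at most one duel between arms 1 and $k$. By Lemma 4.1(a), the probability that $n$ contributes to $A_k(T)$ is at most

$$
\mathbb P(S_{k,n}>nz_n)+\psi\big(TF_{1,n}(nz_n)\big)\le e^{-c(n-n_0)^2/n}+2e^{-(n-n_0)d_k/4}.
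$$

The sum over $n>n_0$ is $O(1+\sqrt{n_0})$, which proves the first claim.

In SDA, a pull of arm $k$ is initial, is guarded, follows a win against leader 1, or occurs under a suboptimal leader. Hence

$$
N_k(T)\le1+f(T)+A_k(T)+\min\{\Lambda,T\}.
$$

Taking expectations gives (5.1). ∎

### C.2 Proofs of Proposition 6.1 and Theorem 6.2

We show that arm 1 reduces its count deficit whenever it is pulled as a challenger.

Its challenges at count $n$ form a streak, because a leader with count below $M$ can occur only before round $KM$. Put $G=\sum_nG_n$. This is the number of rounds in which arm 1 neither leads nor is pulled.

Let $N_{\max}$ be the largest current count, and define

$$
\Psi=K(N_{\max}-N_1)+\#\{k:N_k=N_{\max}\}-1\ge0.
$$

Initially $\Psi=K-1$, and any round increases it by at most $K$.

Suppose arm 1 is pulled as a challenger, so that the leader is not pulled. There are two cases.

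- If $N_{\max}$ is unchanged, the first term of $\Psi$ falls by $K$ and the second rises by at most $K-1$.
- If $N_{\max}$ increases, the first term is unchanged. The new set of most-sampled arms is contained in the old one and excludes the leader.

In both cases $\Psi$ falls by at least one.

When arm 1 leads, $\Psi$ can increase only if a challenger $k$ with count $n\ge N_1-1$ is pulled. Let $Y$ be the number of such rounds. A guarded pull of this kind requires $r/K-1<f(r)$, which holds for only finitely many $r$. A pull following a duel requires that some $n$ of the first $n+1$ rewards of arm 1 sum to at most $S_{k,n}$. This has probability at most $2(n+1)e^{-cn}$. Each pair $(k,n)$ is used at most once, so $\mathbb EY<\infty$.

Summing the changes of $\Psi$ gives

$$
\Lambda\le(K+1)G+KY+K.
$$

Finally,

$$
y\,\mathbb P(G>y)\le\sum_ny\,\mathbb P\big(G_n>y/(2n^2)\big),
$$

and (4.2) bounds the $n$th term by $Cn^2e^{-cn}$. Each term tends to zero in type U. The same holds if $f(r)\to\infty$, because then $G_n\le\min\{r:f(r)>n\}$. Dominated convergence and the finite-mean part of Proposition 4.2 prove Proposition 6.1.

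Substitution into (5.1) gives the upper bounds of Theorem 6.2. The regret is thus logarithmic on every instance with a unique best arm, and (A.1) supplies the matching lower bound. ∎

## Appendix D. Continuous Rewards Bounded Below

We prove Theorem 6.3. Duels are invariant under a common shift of the rewards, so we assume $a=0$.

### D.1 Strict Suboptimality

We add the cost of a low first reward to the Lai–Robbins cost.

For an integer $y\ge1$, let $E_y$ be the event that $X_{1,1}<X_{k,i}$ for all $k\ge2$ and $i\le y$. Since $\nu$ has no atoms,

$$
\mathbb P(E_y)\ge\rho_K\int_0^1(1-u)^{(K-1)y}\,du\ge\frac{\rho_K}{Ky}.
$$

On $E_y$, arm 1 is not pulled in round 2, whichever arm leads. It then loses every challenge through round $y+1$. Thus $\mathcal R=\sum_k\Delta_kN_k(T)$ is at least $\Delta_2y$ if $T\ge y+1$.

Split the integral $R_T=\int_0^\infty\mathbb P(\mathcal R>v)\,dv$ at $C^\star\log T$. By (A.1), the first part is $(C^\star-o(1))\log T$. The second part is at least

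$$
\int_{C^\star\log T}^{\Delta_2(T-2)}\frac{\rho_K\,dv}{K(v/\Delta_2+1)}=\Big(\frac{\Delta_2\rho_K}{K}-o(1)\Big)\log T.\qquad∎
$$

### D.2 The Exact Two-Arm Constant

We compute the tail of each streak and show that two long streaks rarely occur together. Here constants may also depend on the fixed counts under consideration.

With two arms, each state $(N_1,N_2)=(n,m)$ is visited at most once. We can therefore draw in advance an independent subsample $A_{n,m}$ for each $m\ge n$.

For $\epsilon\in[0,1/2]$, let $D_n^\epsilon(y)$ be the event that $\sum_{i\in A_{n,m}}X_{2,i}>S_{1,n}$ for all integers $m\in[\max\{n,\epsilon y\},y]$. Lemma 4.1(b) with $M=\lceil y/2\rceil$ gives, as in the proof of (4.1),

$$
\mathbb P\big(D_n^\epsilon(y)\mid X_{1,1},X_{1,2},\dots\big)\le Ce^{-cyV_n}.\tag{D.1}
$$

**Step 1: change of measure.** Let $s(\cdot)$ be the quantile function of $S_{2,n}$. Then $F_{2,n}(s(v))=v$, and $s(v)\to0$ as $v\to0$. Suppose that $0\le g_y(t)\le Ce^{-cyF_{2,n}(t)}$ for all $t$, and that $g_y(s(u/y))\to g(u)$ for each $u>0$. Then

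$$
y\,\mathbb Eg_y(S_{1,n})\to\rho^n\int_0^\infty g(u)\,du.\tag{D.2}
$$

Indeed, the event $V_n>1/2$ contributes $o(1)$. The remainder equals $\int_0^{y/2}L_n(s(u/y))\,g_y(s(u/y))\,du$. Dominated convergence applies, and $L_n(0)=\rho^n$.

**Step 2: one streak.** Let $J_y$ be the number of distinct sets among $A_{n,m}$, $n\le m\le y$. We claim that $J_y/y\to1/\beta_n$ in probability, where $\beta_n=1$ for WR with $n\ge2$ and $\beta_n=2$ otherwise.

In the first case, $A_{n,m}$ repeats an earlier set with probability at most $m/\binom mn\to0$.

In the second case, there are $N=\lfloor y\rfloor-n+1$ independent draws, and the $i$th is uniform on the first $i$ blocks. Block $j$ is never drawn with probability $\prod_{i=j}^N(1-1/i)=(j-1)/N$. Thus $\mathbb EJ_y=(N+1)/2$. Changing one draw changes $J_y$ by at most one, so the Efron–Stein inequality gives variance at most $N$. This proves the claim.

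Now fix $u>0$, put $t=s(u/y)$, and condition on the sets. Apply (A.2) to the indicators that the distinct sets have reward sums at most $t$. Neighborhoods consist of overlapping sets.

Each indicator has mean $u/y\le F_{2,1}(t)$. Two distinct indicators have product mean at most $(u/y)F_{2,1}(t)$, because rewards are nonnegative and the second set contains an index outside the first.

The set $A_{n,m}$ meets a given earlier set with probability at most $n^2/(m-n+1)$. The expected number of overlapping pairs is therefore $O(y)$, and the expected error in (A.2) is $O(uF_{2,1}(t))\to0$.

Hence the probability that all sums exceed $t$ tends to $e^{-u/\beta_n}$. By (D.2),

$$
y\,\mathbb P(D_n^0(y))\to\beta_n\rho^n.\tag{D.3}
$$

A union bound shows that $D_n^\epsilon(y)\setminus D_n^0(y)$ has conditional probability at most $\epsilon yV_n$. Applying (D.2) with $g(u)=\min\{\epsilon u,Ce^{-cu}\}$ gives

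$$
\lim_{\epsilon\to0}\limsup_{y\to\infty}y\,\mathbb P(D_n^\epsilon(y))=\beta_n\rho^n.\tag{D.4}
$$

**Step 3: two streaks.** For $j<n$,

$$
\mathbb E\min\{e^{-cyV_j},e^{-cyV_n}\}=o(1/y).\tag{D.5}
$$

To see this, fix $\eta>0$. On $\{X_{1,n}>\eta\}$ we have $V_n\ge F_{2,n}(\eta)>0$, so the contribution is exponentially small. The complementary event is independent of $V_j$ and contributes at most $CF_{1,1}(\eta)/y$, by (D.2). Let $\eta\to0$.

**Step 4: upper bound.** Fix $\bar n$ and $\epsilon\le1/4$, and put $Z=\sum_{n\le\bar n}G_n$. By (4.1) and (D.5), the probability that two summands exceed $\epsilon y/(2\bar n)$ is $o(1/y)$. Outside that event, $Z>y$ implies that one $G_n$ exceeds $y'=(1-\epsilon/2)y$, while the others total at most $\epsilon y/2$.

The losses at count $n$ occur at consecutive values of $m$. Before they begin, arm 2 has been pulled at most $n$ times as a challenger. The first of these values is therefore at most $n+1+\sum_{j<n}G_j$, which is at most $\epsilon y$ for large $y$. Hence $D_n^{2\epsilon}(y')$ occurs. By (D.4),

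$$
\limsup_{y\to\infty}y\,\mathbb P(Z>y)\le\sum_{n\le\bar n}\beta_n\rho^n.
$$

We also have

$$
N_2(T)\le1+A_2(T)+\min\{Z,T\}+\sum_{n>\bar n}\min\{G_n,T\}.
$$

Apply Theorem 5.1 and (4.3), and let $\bar n\to\infty$. This gives $\limsup_T\mathbb EN_2(T)/\log T\le1/d_2+\sum_n\beta_n\rho^n$.

**Step 5: lower bound.** On $D_n^0(y)\cap\{X_{2,1}>S_{1,n}\}$, arm 1 cannot leave count $n$ while $N_2\le y$. The first event makes it lose as a challenger, and the second makes it lose as leader. Thus $N_2(T)>y$ whenever $T>y+n$.

By (D.1) and (D.2) with $g_y(t)=\min\{F_{2,1}(t),Ce^{-cyF_{2,n}(t)}\}$, imposing the second event removes only $o(1/y)$ probability. By (D.1) and (D.5), the events for distinct $n$ have intersections of probability $o(1/y)$. Therefore (D.3) gives

$$
\mathbb P(N_2(T)>y)\ge\frac1y\Big(\sum_{n\le\bar n}\beta_n\rho^n-o(1)\Big)
$$

as $y\to\infty$, uniformly over $T>y+\bar n$.

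Integrate this from $\log T/d_2$ to $T-\bar n$, and use (A.1) below that range. Letting $\bar n\to\infty$ matches the upper bound. Summing the series gives the stated constants. ∎

## Appendix E. The Tournament

In this appendix, $q_k$ denotes the probability, given $\mathcal X$ and the past, that arm $k$ would beat arm 1 in the current round.

### E.1 Proof of Proposition 7.1

We exhibit a bracket in which arm $i$ or an arm below the cap has a sufficient chance of being pulled.

Put $v=V/(2n)$ and $M=n\lceil16\log(KT)/V\rceil>n$. Apply Lemma 4.1(b) conditionally on arm $i$'s rewards. Outside probability $T^{-2}$, we have $p_{j,m,n}(S_{i,n})\ge v$ for all $j\ne i$ and $m\ge M$. Fix such a table. Call an arm $j\ne i$ *heavy* if its count is at least $M$, and *light* otherwise.

Consider a round in which $i$ has count $n$. Choose a leaf of depth $h$, and let $\mathcal T_1,\dots,\mathcal T_h$ be the subtrees that supply its successive opponents. With probability at least $1/K!$, the shuffle puts $i$ at this leaf and fills $\mathcal T_1,\mathcal T_2,\dots$ in order, using all heavy arms before any light arm. Condition on this placement and on the subtree winners.

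- If all subtree winners are heavy, then $i$ is pulled with probability at least $v^h$.
- Otherwise, let $\mathcal T_g$ be the first subtree with a light winner. All later subtrees contain only light arms. With probability at least $v^{g-1}\ge v^{h-1}$, arm $i$ wins its first $g-1$ duels. The pulled arm is then $i$ or a light arm.

In either case, the variable

$$
\xi=\mathbf 1\{i\text{ is pulled}\}+v\,\mathbf 1\{\text{a light arm is pulled}\}
$$

has conditional mean at least $v^h$. Averaging over the shuffle, its mean is at least $v^h/K!$.

Over all rounds with $i$ at count $n$, the sum of $\xi$ is at most $1+vKM\le C\log T$. Hence $\mathbb E[W_{i,n}\mid\mathcal X]\le CK!\,v^{-h}\log T$. ∎

### E.2 Proof of Theorem 7.2

We charge each possible defeat of arm 1 to the count of the less-sampled duellist.

**General $K$.** A round pulls a suboptimal arm with conditional probability at most $\sum_kq_k$. Define

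$$
q^+_{k,n}=\sup_{m\ge n}p_{1,m,n}(S_{k,n}),\qquad
q^-_{k,n}=\sup_{m\ge n}\big(1-p_{k,m,n}(S_{1,n})\big).
$$

If $N_k=n\le N_1$, then $q_k\le q^+_{k,n}$. If $N_1=n<N_k$, then $q_k\le q^-_{k,n}$. Therefore

$$
\mathbb E[T-N_1(T)]\le K+\sum_{k\ge2}\sum_{n\ge1}\mathbb E\big[q^+_{k,n}W_{k,n}+q^-_{k,n}W_{1,n}\big].
$$

Lemma 4.1(a) and Jensen's inequality give $\mathbb Eq^\pm_{k,n}\le2\,\mathbb P(S_{1,n}\le S_{k,n})^{1/2}\le Ce^{-cn}$. Since $W_{i,n}\le T$, the terms with $n>C_0\log T$ total $O(1)$ for a suitable $C_0$.

For the other terms, use Proposition 7.1 and the inequality $\min\{T,z\}\le T^{1-1/h}z^{1/h}$. Outside the exceptional tables,

$$
\mathbb E[W_{i,n}\mid\mathcal X]\le Cn\,T^{1-1/h}\log T\cdot\min\{T,1/V\}.
$$

The exceptional tables contribute at most $1/T$ to each expectation.

For $i=k$, we have $V=F_{1,n}(S_{k,n})$. Lemma 4.1(a), applied conditionally on $S_{k,n}$, gives

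$$
\mathbb E\big[q^+_{k,n}\min\{T,1/V\}\big]\le\mathbb E\big[\psi(V)\min\{T,1/V\}\big]\le1+\log T.
$$

For $i=1$, we have $q^-_{k,n}\le1$ and $V\ge F_{1,n}(S_{1,n})$. Thus $\mathbb E\min\{T,1/V\}\le1+\log T$. Summing over $n\le C_0\log T$ proves the general bound.

**At most three arms.** Theorem 6.2 covers $K=2$. For $K=3$, suppose that $q_2\ge q_3$ in the current round; the other case is symmetric. Consider the brackets in which arm 2 or arm 1 goes directly to the final. They show that arm 1 reaches and loses the final with probability at least

$$
\tfrac13\big((1-q_3)q_2+q_3\big)\ge\tfrac13q_2\ge\tfrac16(q_2+q_3).
$$

After initialization, the expected number of suboptimal pulls is thus at most six times the expected number of finals lost by arm 1.

The winner of a final is pulled. Finals lost to an arm $k$ with $N_k\le N_1$ therefore number at most $A_k(T)$. The finals that arm 1 plays at count $n$ against arms with larger counts form a streak, because each opponent appears at most once with each count. Theorem 5.1 and (4.3) bound the total expectation by $O(\log T)$. ∎

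### E.3 Proof of Theorem 7.3

We give arm 1 a start from which winning $h$ duels in one round is unlikely.

Let either $n=1$ with $s$ arbitrary, or $s=na$ in type A. Suppose that $F_{K,n}(s)>0$ and

$$
T\big(2KF_{K,n}(s)\big)^h\le1/2.\tag{E.1}
$$

By Lemma 4.1(a), with probability at least $1/2$ we have $p_{k,m,n}(s)\le2KF_{K,n}(s)$ for all $k\ge2$ and $m\ge n$. This event is independent of $\{S_{1,n}\le s\}$. Fix a table in both events, and consider a round in which arm 1 has count $n$.

An opponent with fewer than $n$ rewards is possible only when $s=na$. All rewards of arm 1 then equal $a$, so that opponent wins as challenger. Against any other opponent, arm 1 wins with probability at most $2KF_{K,n}(s)$.

Arm 1 must win at least $h$ duels to be pulled. By (E.1) and a union bound, it is never pulled at count $n$ within $T$ rounds with probability at least $1/2$. Hence

$$
R_T\ge\tfrac14\Delta_2(T-n)F_{1,n}(s).
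$$

For (a) and (b), take $n=1$ and choose $s$ with $F_{K,1}(s)=(2T)^{-1/h}/(2K)$. For Gaussian rewards, $\log F_{1,1}(s)/\log F_{K,1}(s)\to1$. In type C, $F_{1,1}(s)\ge\rho_KF_{K,1}(s)$.

For (c), we have $F_{k,n}(na)=\nu_k(\{a\})^n$. The smallest $n$ satisfying (E.1) is $O(\log T)$ and has $F_{K,n}(na)\ge cT^{-1/h}$. Thus $F_{1,n}(na)=F_{K,n}(na)^\alpha\ge cT^{-\alpha/h}$. ∎

### E.4 Proof of Theorem 7.4

We show that few suboptimal pulls would force the worst arm's count to be both unbounded and bounded.

Let $u_r$ be the probability of a suboptimal pull in round $r$, given $\mathcal X$ and the past. Arms 1 and $k$ occupy sibling leaves with probability at least $K^{-2}$, so

$$
u_r\ge K^{-2}\max_kq_k.\tag{E.2}
$$

Fix $\gamma\in(0,1/2)$, and work on the event $\Omega_\gamma$ that $T-N_1(T)<T^\gamma$ for all large $T$. By Lévy's lemma, almost surely on this event,

$$
\sum_{r\le t}u_r=O(t^\gamma).\tag{E.3}
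$$

**All counts grow at least logarithmically.** Let $z$ satisfy $\pi=F_{1,1}(z)>0$. By the Glivenko–Cantelli theorem, eventually at least $\pi N_1/2$ of arm 1's rewards are at most $z$. On $\Omega_\gamma$, we also eventually have $N_k\le\pi N_1/4$ for all $k\ge2$. Considering subsamples made only of these low rewards gives

$$
q_k\ge(\pi/4)^{N_k}\qquad\text{whenever }S_{k,N_k}\ge N_kz.\tag{E.4}
$$

Suppose $N_k$ stayed at a finite value $n$. Take $z=\min_{i\le n}X_{k,i}$, for which $\pi>0$ almost surely because $\nu_1$ and $\nu_k$ are equivalent. Then (E.2) and (E.4) contradict (E.3). So all counts diverge.

Now fix a deterministic $z\in(a,\mu_K)$. By the strong law, (E.4) eventually applies to every $k\ge2$. Put $c_1=1/(2\log(4/\pi))$. If $N_k\le c_1\log t$ in a sufficiently late round $t$, then $q_k\ge t^{-1/2}$ in every round of $(t/2,t]$. This again contradicts (E.3). Hence all counts eventually exceed $c_1\log t$.

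**The worst arm is pulled finitely often.** Fix $z'\in(\mu_K,\mu_{K-1})$. For arm $K$ to beat an arm $j$ in a duel of size $n$, either its own sample or subsample must have sum at least $nz'$, or that of $j$ must have sum at most $nz'$.

Combine Chernoff's bound with Lemma 4.1(a) and the Borel–Cantelli lemma. There is a deterministic $c_2>0$ such that, almost surely for all large $n$, each of these events has conditional probability at most $e^{-c_2n}$, uniformly over history lengths. In every late round $r$, arm $K$ therefore beats any given arm with probability at most $2r^{-c_1c_2}$.

We may generate a round by drawing an independent duel outcome for every pair of arms. Since $h\ge2$, pulling arm $K$ requires it to beat some $j\notin\{1,K\}$. It also requires some arm to beat arm 1. These two requirements concern disjoint sets of pairs and are independent. By (E.2), arm $K$ is pulled in round $r$ with conditional probability at most

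$$
2Kr^{-c_1c_2}\sum_kq_k\le2K^4r^{-c_1c_2}u_r.
$$

Choose $\gamma<\min\{1/2,c_1c_2\}$. Summing over dyadic ranges of $r$ and using (E.3) shows that these probabilities have a finite sum. By Lévy's lemma, arm $K$ is pulled finitely often. This contradicts the divergence of its count, so $\mathbb P(\Omega_\gamma)=0$. ∎
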